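# Markov Resampling With an Interpolating Preliminary Model: Exact Learning Exponents of ℓ¹-Regularized Matérn Kernel Regression Under Symmetric Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Markov resampling filters training examples by their loss under a preliminary model. It was proposed as a way to improve least square regression with ℓ¹-regularizer (ℓ¹-LSR). This paper asks when the filter changes the learning rate, and how well the preliminary model should be fitted. We consider periodic Matérn kernels of integer order $r\ge d$ in dimension $d$, uniform inputs, targets in the unit ball of the ℓ¹ space, and independent symmetric noise with a smooth density of order $|u|^{-1-\alpha}$. Candidates are drawn afresh and the estimator is not projected. With $s=2r/d$, the exact learning exponent for independent samples is $\vartheta(\alpha)=\min\{2s/(2s+1),(2-1/s)(1-1/\alpha)_+\}$. For $\alpha>1$, resampling with a rate-optimally tuned preliminary model leaves this exponent unchanged. For every $\alpha>0$, resampling with a preliminary model that interpolates its noisy data gives exactly $\vartheta(2\alpha+1)$. Under Cauchy noise, one pass therefore takes ℓ¹-LSR from no polynomial rate to the minimax rate, up to logarithms.

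**Index Terms**—ℓ¹ regularization, heavy-tailed noise, interpolation, learning theory, Markov resampling, uniformly ergodic Markov chains (u.e.M.c).

## I. INTRODUCTION

Kernel regression with an ℓ¹ penalty on the coefficients is the kernel form of the Lasso, and its learning rates have received much attention. For independent and identically distributed (i.i.d.) samples, Xiao and Zhou [2] obtained rates with Lipschitz kernels. Wang et al. [3] improved them by local polynomial reproduction, and Shi et al. [4] by sharper covering number estimates.

Another line of work changes the sample. Zou et al. [5] and Gong, Zou, and Xu [1] fit a preliminary model and then accept examples by a Metropolis rule that favors small loss. The accepted examples form a u.e.M.c. In the experiments of [1], ℓ¹-LSR trained on them, called ℓ¹-LSR(M), outperforms its i.i.d. counterpart. Gong et al. [6] later used a gradient-based rule to exclude noisy examples.

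Generalization bounds for u.e.M.c samples do not explain such a gain. They rest on concentration around the stationary distribution, which here differs from the data distribution and depends on the errors of the preliminary model. A comparison also needs a lower bound for the i.i.d. method. We therefore ask: *can loss-based resampling improve the learning exponent of ℓ¹-LSR for the original target, and what must the preliminary model do for this to happen?*

We answer this for periodic Matérn kernels, uniform inputs, and symmetric noise of tail index $\alpha$, under the assumptions of Section II. The contributions are as follows.

1. We determine the exact exponent of ℓ¹-LSR with i.i.d. samples for every $\alpha>0$.
2. For $\alpha>1$, we prove that resampling with a rate-optimally tuned preliminary model gives the same exponent. The filter removes the outliers, but passes on the errors they caused in that model.
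3. We prove that an interpolating preliminary model acts on the exponent exactly as if $\alpha$ were replaced by $2\alpha+1$. The number of examples inspected grows only by a power of $\log m$.

Section II fixes the setting. Section III states the theorems and compares them with earlier work. Section IV describes the resulting strategy, and Section V concludes. The proofs are in the appendices.

## II. PRELIMINARIES

Constants $c,C$ do not depend on the sample size $m$ or on the target. We write $A\lesssim B$ if $A\le(\log m)^CB$ for large $m$. Thus **this symbol hides logarithmic factors**. An event holds with high probability (w.h.p.) if its probability tends to one uniformly over the targets considered. By Markov's inequality, $EA\lesssim B$ implies $A\lesssim B$ w.h.p. for $A\ge0$.

### A. Input Processes

Let $X=\mathbb R^d/\mathbb Z^d$ and let $\rho$ be the law of $z=(x,y)$.

*Assumption 1:* The input $x$ is uniform on $X$ and $y=f_\rho(x)+\xi$. The noise $\xi$ is independent of $x$. Its density $p$ is even, $(\log p)''$ is bounded, and for some $\alpha>0$
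$$c(1+|u|)^{-1-\alpha}\le p(u)\le C(1+|u|)^{-1-\alpha}.$$

Student's law with $\alpha$ degrees of freedom is an example, and $\alpha=1$ is the Cauchy case.

*Definition 1:* Given a preliminary model $f_0$, put $w(z)=\exp\{-(y-f_0(x))^2\}$. Draw $z_1$ from $\rho$. Given $z_i$, draw fresh candidates $z^*$ from $\rho$, accepting each with probability $\min\{1,w(z^*)/w(z_i)\}$. The first accepted candidate is $z_{i+1}$.

This is Algorithm 1 of [1], with its random draw of the current state read as the initialization and its data set treated as an i.i.d. stream. As in [1], only accepted candidates are counted. The choice $w\equiv1$ gives i.i.d. sampling.

Set $\bar w=\int w\,d\rho$, $\Psi(a)=\int\min\{a,w\}\,d\rho$ and $J=\int\Psi(w)\,d\rho$. The transition kernel and, by detailed balance, the stationary distribution are (compare [7])
$$P(z,dz')=\frac{\min\{w(z),w(z')\}}{\Psi(w(z))}\rho(dz'),\qquad \varpi=J^{-1}\Psi(w)\rho .$$
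For $a,b\in[0,1]$ we have $ab\le\min\{a,b\}\le a$, and so $\bar wa\le\Psi(a)\le a$. Consequently $\bar w^2\le J\le1$ and
$$w\rho\le P(z,\cdot)\le\rho/\bar w,\qquad \varpi\le\bar w^{-2}w\rho .\tag{1}$$
In particular, $P^n(z,\cdot)$ is within $(1-\bar w)^n$ of $\varpi$ on every event. Each candidate is accepted with probability at least $\bar w$.

### B. ℓ¹-Regularized Learning

Fix an integer $r\ge d$ and put $s=2r/d\ge2$. The periodic Matérn kernel is
$$K_v(x)=\sum_{k\in\mathbb Z^d}\hat K(k)e^{2\pi ik\cdot(x-v)},\qquad \hat K(k)=(1+4\pi^2|k|^2)^{-r}.$$
It satisfies $(1-\Delta)^rK_v=\delta_v$. Its Hilbert space norm is given by $\|f\|_K^2=\sum_{j=0}^r\binom rj\int|D^jf|^2$.

Let $\mathcal H_0$ consist of the functions $f=\int K_v\,d\mu(v)$, where $\mu$ is a finite signed measure, with norm $\|f\|=|\mu|(X)$. Its unit ball is the uniform closure of the unit ball used in [1]. **We assume throughout that $\|f_\rho\|\le1$.**

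The inputs of a sample are almost surely distinct. Hence $\|\sum c_iK_{x_i}\|=\sum|c_i|$ on $\mathcal H_{K,\mathbf z}=\operatorname{span}\{K_{x_i}\}_{i=1}^m$. The ℓ¹-LSR estimator is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_{K,\mathbf z}}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|\Big\}.\tag{2}$$
For $\lambda=0$ it interpolates the data. Its error is $\|f_{\mathbf z,\lambda}-f_\rho\|_2^2$, which equals the excess generalization error when the noise variance is finite.

*Definition 2:* A sampling scheme has *learning exponent* $\vartheta$ if the following hold for every $\eta>0$.

1. For some deterministic sequence $\lambda(m)$, the error is at most $m^{-\vartheta+\eta}$ w.h.p.
2. For every data-driven choice of $\lambda>0$, there are targets, one for each $m$, for which the error is at least $m^{-\vartheta-\eta}$ with probability at least $1/2-o(1)$.

*Remark 1:* The upper bounds below carry over to the projection of (2) onto any interval containing the range of $f_\rho$. The lower bounds are stated for (2) itself.

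## III. EXACT BOUNDS OF GENERALIZATION PERFORMANCE

All results assume the setting of Section II. Define
$$\vartheta(\gamma)=\min\Big\{\frac{2s}{2s+1},\ \Big(2-\frac1s\Big)\Big(1-\frac1\gamma\Big)_+\Big\}.$$
The first entry is the minimax exponent. It is reached exactly when
$$\gamma\ge\gamma^*:=2+\frac1{2s^2-1},\qquad\text{where } 2<\gamma^*\le\frac{15}7 .$$

**Theorem 1:** For every $\alpha>0$, ℓ¹-LSR with i.i.d. samples has learning exponent $\vartheta(\alpha)$. If $\alpha>1$ and $\lambda=m^{-\vartheta(\alpha)}(\log m)^A$, with $A$ a sufficiently large constant, then w.h.p.
$$\|f_{\mathbf z,\lambda}-f_\rho\|_2^2\lesssim m^{-\vartheta(\alpha)},\qquad\|f_{\mathbf z,\lambda}\|\le C.\tag{3}$$

Now let $f_0$ be computed by (2) from a separate i.i.d. sample $\mathbf z'$ of size $m$. We call $f_0$ *tuned* if it uses the parameter of Theorem 1, and *interpolating* if it uses the parameter zero.

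**Theorem 2:** Let $\alpha>1$. With the tuned preliminary model, ℓ¹-LSR(M) has learning exponent $\vartheta(\alpha)$.

**Theorem 3:** Let $\alpha>0$. With the interpolating preliminary model, ℓ¹-LSR(M) has learning exponent $\vartheta(2\alpha+1)$, and w.h.p. it inspects $\lesssim m$ examples. Suppose further that $2\alpha+1>\gamma^*$, which holds whenever $\alpha>4/7$. Then, with $\lambda=m^{-2s/(2s+1)}(\log m)^A$ and $A$ sufficiently large, w.h.p.
$$\|f_{\mathbf z,\lambda}-f_\rho\|_2^2\lesssim m^{-2s/(2s+1)}.$$

The interpolating model thus strictly improves the exponent whenever the i.i.d. exponent is below the minimax one. Table I evaluates the theorems for $r=d$.

**TABLE I. Exact learning exponents for $s=2$**

| Tail index $\alpha$ | 1/4 | 1/2 | 1 | 3/2 | 2 | 3 |
|---|---|---|---|---|---|---|
| i.i.d. sampling | 0 | 0 | 0 | 1/2 | 3/4 | 4/5 |
| Resampling, tuned model | n/a | n/a | n/a | 1/2 | 3/4 | 4/5 |
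| Resampling, interpolating model | 1/2 | 3/4 | 4/5 | 4/5 | 4/5 | 4/5 |

We now compare with earlier estimates. The rates in [1]–[5] are upper bounds. To our knowledge, Theorems 1–3 give the first proved polynomial separation between this loss-based resampling rule and i.i.d. sampling.

For heavy tails, Han and Wellner [8] showed that least squares over a bounded class of entropy exponent $1/s$ retains its Gaussian rate given about $1+2s$ moments. Kuchibhotla and Patra [9] weakened such conditions through local envelopes, assuming bounded conditional variance. Mollenhauer et al. [10] obtained optimal rates for kernel ridge regression with three moments. For the present estimator, Theorem 1 identifies the exact threshold $\gamma^*$ and the exact exponent below it. Theorem 3 lowers the threshold to $(\gamma^*-1)/2\le4/7$, where the noise has no mean.

Median-based estimators are already known to attain optimal rates under Cauchy noise [11]. Theorem 3 shows that selection alone achieves this, with both fits using the square loss.

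## IV. LEARNING STRATEGY WITH AN INTERPOLATING PRELIMINARY MODEL

Theorem 3 concerns the following procedure.

> **Algorithm 1: Markov resampling after interpolation**
> 1. Draw $m$ examples and solve (2) with $\lambda=0$ to obtain $f_0$.
> 2. Generate $z_1,\dots,z_m$ as in Definition 1.
> 3. Solve (2) on these examples with $\lambda>0$.

We explain informally why it works. Write $\phi=f_0-f_\rho$. At an input $x$, the filter keeps noise values near $\phi(x)$. Thus the second fit sees the target plus a bias that is an odd function of $\phi(x)$.

A tuned model spreads each large outlier into a low, wide bump. The bias is nearly linear in such a bump, so the resampled data reproduce a fixed fraction of it.

An interpolating model confines each outlier to a region of volume about $1/m$. Its errors are large, but they are symmetric and nearly independent across regions, so the bias averages out. A new outlier of size $u$ is accepted only where $f_0$ has an error of about the same size. This coincidence changes the density tail from $|u|^{-1-\alpha}$ to roughly $|u|^{-2-2\alpha}$, which has tail index $2\alpha+1$.

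The underlying agreement principle is classical in classification. Editing a sample with an independent nearest neighbor rule squares the class odds [12]. Our proofs establish an analogue for regression tails, with a nonlocal kernel interpolant and dependent acceptances.

## V. CONCLUSION

For periodic Matérn kernels and symmetric heavy-tailed noise, we have found the exact exponents of ℓ¹-LSR before and after Markov resampling. A tuned preliminary model gives no gain in the exponent, while an interpolating one replaces $\alpha$ by $2\alpha+1$. Symmetry is essential to our argument. Asymmetric noise, repeated resampling, and matching lower bounds for the projected estimator are left open.

## APPENDIX A

### A. Main Tools

Write $\langle f,g\rangle_m=\frac1m\sum f(x_i)g(x_i)$, with norm $\|\cdot\|_m$. Fix a smooth function $0\le\chi\le1$ supported in the open unit ball, with $\chi(0)=1$. A set is *$h$-dense* if every point of $X$ is within distance $h$ of it.

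**Lemma 1** ([13, Chs. 3, 4 and 11]): Let $\{x_i\}$ be $h$-dense, with $h$ small.

1. There are measurable functions $a_i$ with $\sum|a_i|\le C$ and $a_i(x)=0$ for $|x-x_i|>Ch$, such that $\sum a_i(x)q(x_i)=q(x)$ for every polynomial $q$ of degree below $r$ in local coordinates.
2. If $u\in H^r$ vanishes on $\{x_i\}$, then on every ball $B$ of radius $C_1h$
$$h^{d/2}\|u\|_{L^\infty(B)}+\sum_{j<r}h^j\|D^ju\|_{L^2(B)}\le Ch^r\|D^ru\|_{L^2(B)}.$$

The derivative terms in part 2 follow from the first term by Sobolev interpolation. The next lemma uses part 1 as in [3].

**Lemma 2:** Let the $m$ inputs be $h$-dense with $h\lesssim m^{-1/d}$, and let $f\in\mathcal H_0$. There is $\tilde f\in\mathcal H_{K,\mathbf z}$ with $\|\tilde f\|\le C\|f\|$ and $\|\tilde f-f\|_\infty\lesssim\|f\|/m$. Moreover,
$$\|f\|_\infty\lesssim\max_i|f(x_i)|+\|f\|/m,\qquad\|f\|_2\lesssim\|f\|_m+\|f\|/m.\tag{4}$$

*Proof:* Taylor's formula for each Fourier mode gives
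$$\sup_{x,v}\Big|K_v(x)-\sum_ia_i(x)K_v(x_i)\Big|\le C\sum_k\hat K(k)\min\{1,(|k|h)^d\}\le Ch^d\log\frac1h\lesssim\frac1m .$$
Let $\mu$ represent $f$. Integrating in $d\mu(x)$ gives $\tilde f=\sum(\int a_i\,d\mu)K_{x_i}$. Integrating in $d\mu(v)$ gives $\|f-\sum f(x_i)a_i\|_\infty\lesssim\|f\|/m$. This implies (4), since Cauchy–Schwarz gives $\|\sum f(x_i)a_i\|_2^2\le Cmh^d\|f\|_m^2$. ∎

**Lemma 3:** Let $f\in\mathcal H_{K,\mathbf z}$ and $q\le1/4$. If $B(x_i,q)$ contains no other input, then $f(x_i)^2\le Cq^{-d}\int_{B(x_i,q)}f^2$.

*Proof:* The function $u(v)=f(x_i+qv)$ satisfies $(q^2-\Delta)^ru=b\delta_0$ in the unit ball $B_1$, for some number $b$. Testing against $\chi$ gives $|b|\le C\|u\|_{L^2(B_1)}$. Since $\delta_0\in H^{-r}$, the interior elliptic estimate gives $\|u\|_{H^r(B_{1/2})}\le C(\|u\|_{L^2(B_1)}+|b|)$, uniformly in $q$. Apply the Sobolev embedding. ∎

Let $L_i\in\mathcal H_{K,\mathbf z}$ satisfy $L_i(x_j)=\delta_{ij}$, and put $If=\sum f(x_i)L_i$. With $q_0=m^{-1/d}$, define
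$$\Gamma_i=\prod_{j\ne i,\ |x_j-x_i|<q_0}\frac{3dq_0}{|x_j-x_i|}\ \ge1 .$$
The decay argument below is Matveev's, as developed in [14]. The factor $\Gamma_i$ accounts for close inputs.

**Lemma 4:** If the inputs are $h$-dense with $q_0\le h\lesssim q_0$, then
$$|L_i(x)|\lesssim\Gamma_ie^{-c|x-x_i|/h},\qquad\|f-If\|_\infty\lesssim\|f\|/m\quad(f\in\mathcal H_0).$$

*Proof:* The function $L_i$ has the least $K$-norm among all functions with its values at the inputs. One such function is
$$\chi\Big(\frac{x-x_i}{q_0}\Big)\prod_{j\ne i,\ |x_j-x_i|<q_0}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2}.$$
Rescale to the unit ball and use the submultiplicative norm $\sum_{|\beta|\le r}\|\partial^\beta u\|_\infty/\beta!$. Each affine factor has norm at most $3dq_0/|x_i-x_j|$. Hence $\|L_i\|_K\le Cq_0^{d/2-r}\Gamma_i$.

Let $E(R)$ be the contribution of $\{|x-x_i|>R\}$ to $\|L_i\|_K^2$. For $R\ge h$, multiply $L_i$ by a cutoff that equals one on $B(x_i,R)$, vanishes outside $B(x_i,R+h)$, and has $j$th derivatives $O(h^{-j})$. This preserves the values at the inputs. By minimality, $E(R)$ is at most the energy of the product on the annulus.

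The zeros of $L_i$ are $Ch$-dense. Applying Lemma 1 on a cover of the annulus with bounded overlap therefore gives
$$E(R+C_2h)\le E(R)\le C\{E(R-C_2h)-E(R+C_2h)\}.$$
Iteration yields $E(R)\le Ce^{-cR/h}\|L_i\|_K^2$. The supremum bound of Lemma 1 near $x$ now gives the first claim.

Next put $u_v=K_v-IK_v$. Since $I$ is an orthogonal projection, $u_v(x)=\langle u_v,u_x\rangle_K$. Lemma 1 gives $\|u_x\|_K^2=u_x(x)\le Ch^{r-d/2}\|u_x\|_K$. Thus $|u_v(x)|\le Ch^{2r-d}\lesssim1/m$. Integrate in $d\mu(v)$. ∎

Since $|\hat f(k)|\le\hat K(k)\|f\|$, splitting the frequencies at $n^{1/d}$ gives, for every $n\ge1$,
$$\|f\|_\infty\le\sum_k|\hat f(k)|\le C\big(n^{1/2}\|f\|_2+n^{1-s}\|f\|\big).\tag{5}$$

*Definition 3:* A signed measure $S$ on $X$ has *size* $\epsilon$ if $|S(f)|\lesssim\sqrt\epsilon\|f\|_2+\epsilon\|f\|$ for all $f\in\mathcal H_0$.

Let $K_v^{>N}$ be the part of $K_v$ with frequencies $|k|>N$. Let $\mathcal G$ consist of the real Fourier modes with $|k|\le m$, including the constant, together with the functions $K_v^{>N}$ for integers $N\le m$ and $v$ in a grid of mesh $m^{-6}$. Then $|\mathcal G|\le m^C$.

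**Lemma 5:** Let $|S|(X)\lesssim m$ and $1/m\le b\lesssim a\le1$. If $|S(g)|\lesssim a\|g\|_2+b\|g\|_\infty$ for all $g\in\mathcal G$, then $S$ has size
$$\epsilon=a^{4s/(2s+1)}+a^{2-2/s}b^{1/s}.$$

*Proof:* Put $n=\epsilon/a^2=a^{-2/(2s+1)}+(b/a^2)^{1/s}$ and $N=\lceil n^{1/d}\rceil$. Then $1\le n\lesssim\sqrt m$. By Cauchy–Schwarz, the frequencies $|k|\le N$ contribute $\lesssim a\sqrt n\|f\|_2=\sqrt\epsilon\|f\|_2$ to $S(f)$.

The other frequencies contribute at most $\|f\|\sup_v|S(K_v^{>N})|$. The functions $K_v^{>N}$ are uniformly $\frac12$-Hölder, so moving $v$ to the grid costs $\lesssim m^{-2}\lesssim\epsilon$. On the grid, $|S(K_v^{>N})|\lesssim an^{1/2-s}+bn^{1-s}\le\epsilon$. ∎

## APPENDIX B

### A. Proofs of Main Results

Write $\xi_i=y_i-f_\rho(x_i)$, and set
$$S(f)=\frac1m\sum_i\xi_if(x_i),\qquad\Xi=\frac1m\sum_i|\xi_i|.$$

#### 1) Sample Error Estimates

We condition on the weight $w$ and consider three properties.

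- **(W1)** For some $h_1\lesssim m^{-1/d}$, every ball $B$ of radius $h_1$ satisfies $\int_{B\times\mathbb R}w\,d\rho\ge(\log m)^2/m$.
- **(W2)** For all $g\in\mathcal G$ and all powers of two $1\le t\le m$,
$$\int g^2\mathbf 1\{1+|\xi|\ge t\}\,w\,d\rho\lesssim t^{-\gamma}\|g\|_2^2+(tm)^{-1}\|g\|_\infty^2 .$$
- **(W3)** For all powers of two $1\le T\le m$, the measure $M_T(f)=\int f\xi\,\mathbf 1\{1+|\xi|<T\}\,d\varpi$ has size $\epsilon_0\le1$.

Property (W1) has three consequences.

First, packing disjoint balls gives $\bar w\gtrsim1$. Hence w.h.p. only $\lesssim m$ candidates are inspected.

Second, by (1), a given ball of radius $h_1$ is missed with probability at most $(1-(\log m)^2/m)^{m-1}$. Hence the inputs are $2h_1$-dense w.h.p., and Lemma 2 applies.

Third, we can use blocking [15]. Put $\tau=\lceil(\log m)^2/\bar w\rceil\lesssim1$. The examples with indices above $\tau$ split into $\tau$ progressions of step $\tau$. Each progression is within $me^{-(\log m)^2}$ of an i.i.d. sample from $\varpi$ on every event.

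**Proposition 1:** Assume (W1)–(W3) with $\gamma>1$, and put $\epsilon=m^{-\vartheta(\gamma)}+\epsilon_0$. Then w.h.p. $\Xi\lesssim1$ and $S$ has size $\epsilon$.

*Proof:* Let $T$ be a power of two of order $m^{1/\gamma}(\log m)^C$. For large $C$, (1) and (W2) with $g=1$ give $m\varpi\{1+|\xi|\ge T\}\to0$. Each of the first $\tau$ examples has law at most $\rho/\bar w$. Therefore w.h.p. $1+|\xi_i|<T$ for all $i$.

The expectation of $\Xi$ on this event is $\lesssim\sum_t(t^{1-\gamma}+1/m)+\tau T/m\lesssim1$, where $t$ runs over the powers of two in $[1,T)$. This proves the claim about $\Xi$.

On the same event $S=M_T+\sum_tS_t$. Here $S_t(g)$ is the sample mean minus the $\varpi$-mean of
$$F=g(x)\,\xi\,\mathbf 1\{t\le1+|\xi|<2t\}.$$
We have $|F|\le2t\|g\|_\infty$ and $\int F^2d\varpi\lesssim t^{2-\gamma}\|g\|_2^2+(t/m)\|g\|_\infty^2$. Bound the first $\tau$ terms directly and apply Bernstein's inequality to each progression. A union bound gives, w.h.p. for all $t$ and all $g\in\mathcal G$,
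$$|S_t(g)|\lesssim(t^{2-\gamma}/m)^{1/2}\|g\|_2+(t/m)\|g\|_\infty .$$

Apply Lemma 5. Both terms of the resulting size are monomials in $t$, so up to logarithms it suffices to examine the endpoints. At $t=1$ the size is $m^{-2s/(2s+1)}+m^{-1}$. At $t=m^{1/\gamma}$ it is $\sigma^{4s/(2s+1)}+\sigma^{2-1/s}\le2\sigma^{2-1/s}$, where $\sigma=m^{1/\gamma-1}$. Both are $O(m^{-\vartheta(\gamma)})$. Sum over the $O(\log m)$ values of $t$. ∎

**Proposition 2:** Under the same assumptions, let $\lambda=\epsilon(\log m)^A$ with $A$ large. Then w.h.p. $\|f_{\mathbf z,\lambda}-f_\rho\|_2^2\lesssim\epsilon$ and $\|f_{\mathbf z,\lambda}\|\le C$. The same holds for any fixed positive multiple of this $\lambda$.

*Proof:* Put $u=f_{\mathbf z,\lambda}-f_\rho$, and let $\tilde f$ approximate $f_\rho$ as in Lemma 2. Both $\|\tilde f-f_\rho\|_m^2$ and $|S(\tilde f-f_\rho)|$ are $\lesssim\epsilon$. Comparison with $\tilde f$ in (2) gives
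$$\|u\|_m^2+\lambda\|f_{\mathbf z,\lambda}\|\le C\lambda+2S(u).$$
By Proposition 1 and (4), $|S(u)|\lesssim\sqrt\epsilon\|u\|_m+\epsilon(\|f_{\mathbf z,\lambda}\|+1)$. For large $A$, it follows that $2|S(u)|\le\frac12\|u\|_m^2+\frac\lambda2\|f_{\mathbf z,\lambda}\|+\lambda$. Thus $\|u\|_m^2\le C\lambda$ and $\|f_{\mathbf z,\lambda}\|\le C$. Apply (4) again. ∎

For $w\equiv1$, (W1) holds, (W2) holds with $\gamma=\alpha$, and $M_T=0$ by symmetry. This proves (3).

#### 2) Preliminary Model Estimates

Put $\phi=f_0-f_\rho$, so that $w=e^{-(\xi-\phi(x))^2}$. For a 1-Lipschitz function $\psi$ with $\psi(0)=0$, and for $T\le\infty$, define
$$\beta_{\psi,T}(v)=\int_{1+|u|<T}u\,\psi\big(e^{-(u-v)^2}\big)p(u)\,du .$$
Since $p$ is even and $|u|p(u)\le C$, this function is odd, bounded by $C$, and $C$-Lipschitz. Also
$$M_T(f)=J^{-1}\int f(x)\,\beta_{\Psi,T}(\phi(x))\,dx.\tag{6}$$

**Proposition 3:** Let $\alpha>1$ and let $f_0$ be tuned. Then w.h.p. (W1)–(W3) hold with $\gamma=3$ and $\epsilon_0=m^{-\vartheta(\alpha)}$, and $\sum|\hat\phi(k)|\lesssim\epsilon_0^{1/4}$.

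*Proof:* The last claim follows from (3) and (5) with $n=\epsilon_0^{-1/2}$. In particular $\|\phi\|_\infty\le1$, which gives (W1) and (W2). By (6), $|M_T(f)|\lesssim\|\phi\|_2\|f\|_2$, which gives (W3). ∎

**Proposition 4:** Let $f_0$ be interpolating and fix $0<\theta<\min\{\alpha,1\}$. Then w.h.p. (W1)–(W3) hold with $\gamma=1+\alpha+\theta$ and $\epsilon_0=m^{-2s/(2s+1)}$. If $\alpha<1$ and $U=m^{1/(2\alpha+1)-\eta}$ with $\eta>0$ small, then also w.h.p.
$$\int\mathbf 1\{|\xi|\ge U\}\,w\,d\rho\gtrsim U^{-1-2\alpha}.\tag{7}$$

*Proof:* Here $L_i$ and $\Gamma_i$ refer to the preliminary inputs $x_i'$, whose noise values are $\xi_i'$.

*Localization.* These inputs are $h$-dense w.h.p. for $h=q_0(\log m)^2$. Partition $X$ into cubes $Q$ of side $\ell$, where $\ell$ is of order $h(\log m)^2$ and $1/\ell$ is a multiple of 5. Color the cubes by their coordinates modulo 5. Let $Q^*$ be the union of $Q$ and its neighbors, and set
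$$Y_Q=1+\sum_{x_i'\in Q^*}\Gamma_i|\xi_i'|,\qquad\zeta(x)=\sum_{x_i'\in Q^*}\xi_i'L_i(x)\quad(x\in Q).$$

For statements about the $Y_Q$ and about counts of cubes, replace the preliminary sample by a Poisson process of intensity $m\rho$. It has exactly $m$ points with probability at least $cm^{-1/2}$. Thus it suffices to obtain failure probability $o(m^{-1/2})$ in this model.

In the Poisson model, the $Y_Q$ of one color are independent. Subadditivity of $t^\theta$, the Mecke formula and the Poisson product formula [16] give
$$EY_Q^\theta\le1+m|Q^*|\,E|\xi|^\theta\exp\int_{|v|<1}\big\{(3d/|v|)^\theta-1\big\}dv\lesssim1.\tag{8}$$
Hence $\max Y_Q\le m^{2/\theta}$ except with probability $\lesssim1/m$.

Now $\phi=(If_\rho-f_\rho)+\sum\xi_i'L_i$. On $Q$, the terms with $x_i'\notin Q^*$ carry a factor $e^{-c(\log m)^2}$ by Lemma 4. Therefore w.h.p.
$$\|\phi-\zeta\|_\infty\lesssim1/m,\qquad1+|\phi|\lesssim Y_Q\ \text{ on every }Q.\tag{9}$$

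*Property (W1).* By (8), there is $\Lambda\lesssim1$ with $P(Y_Q\le\Lambda)\ge1/2$. On such a cube, (9) and the lower bound on $p$ give $\int_{Q\times\mathbb R}w\,d\rho\gtrsim\ell^d$.

Take $h_1=\ell(\log m)^{C'}$. Every ball of radius $h_1$ contains one of at most $m$ fixed blocks, each having at least $c(\log m)^{C'}$ cubes of a given color. For large $C'$, Hoeffding's inequality shows that in every block at least a quarter of these cubes have $Y_Q\le\Lambda$. Increasing $C'$ gives (W1).

*Property (W2).* On $\{1+|u|\ge t\}$ we have $p(u)\le Ct^{-1-\alpha}$ and $1\le\{(1+|v|)(1+|u-v|)/t\}^\theta$. Consequently
$$\int_{1+|u|\ge t}e^{-(u-v)^2}p(u)\,du\le Ct^{-1-\alpha}\min\big\{1,((1+|v|)/t)^\theta\big\}.$$
By (9), the left side of (W2) is $\lesssim t^{-1-\alpha}\sum_QV_Q$, where $V_Q=\min\{1,(Y_Q/t)^\theta\}\int_Qg^2$.

We have $0\le V_Q\le b:=\ell^d\|g\|_\infty^2$ and, by (8), $\sum EV_Q\lesssim t^{-\theta}\|g\|_2^2$. Within one color, Chernoff's bound gives
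$$P\Big(\sum V_Q>2\sum EV_Q+b(\log m)^2\Big)\le e^{-(\log m)^2}.$$
A union bound over colors, $g$ and $t$ proves (W2).

*Property (W3).* Return to the sample of size $m$ and condition on its inputs. Put $\psi_a=\min\{a,\cdot\}$. For fixed $a$, $T$ and $g$, the variables $\int_Qg\,\beta_{\psi_a,T}(\zeta)\,dx$ are symmetric, independent within each color, and bounded by $C\ell^{d/2}\|g\|_{L^2(Q)}$. Hoeffding's inequality gives w.h.p.
$$\Big|\int g\,\beta_{\psi_a,T}(\zeta)\,dx\Big|\lesssim m^{-1/2}\|g\|_2\tag{10}$$
for all $g\in\mathcal G$, all $T$ in (W3), and all $a\in\{0,1/m,\dots,1\}$. Moreover,
$$|\beta_{\psi_a,T}-\beta_{\psi_{a'},T}|\le C\int\min\{|a-a'|,e^{-u^2}\}\,du\le C|a-a'|^{1/2}.$$
So (10) holds for all $a\in[0,1]$ simultaneously. It therefore holds with $\Psi$ in place of $\psi_a$: although $\Psi$ depends on the whole preliminary sample, it is a mixture of the $\psi_a$.

By (9) we may replace $\zeta$ by $\phi$. Then (6) and Lemma 5, with parameters $m^{-1/2}$ and $m^{-1}$, give (W3).

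*Inequality (7).* Put $t=C_3U$ with $C_3$ a large constant. Call $x_i'\in Q$ *marked* if $t\le|\xi_i'|\le2t$, $Y_Q\le3t$, and $B(x_i',q_0)$ lies in $Q$ and contains no other input.

In the Poisson model, a ball of radius $q_0$ is empty with constant probability, and $P(Y_Q>t)\to0$ by (8). Adding a point with noise $u$ at the center of an empty ball in $Q$ increases $Y_Q$ by exactly $|u|$. By the Mecke formula, the expected number of marked points in $Q$ is at least $cm\ell^dt^{-\alpha}$.

A cube has at most two marked points, and cubes of one color are independent. Since $mt^{-\alpha}\ge c\sqrt m$, Chernoff's bound yields at least $cmt^{-\alpha}$ cubes containing a marked point, except with probability $e^{-c\sqrt m}$.

At a marked point, $|f_0(x_i')|\ge t/2$. By Lemma 3 the mean of $f_0^2$ over $B(x_i',q_0)$ is at least $ct^2$, while $|f_0|\lesssim t$ there by (9). Hence, for large $C_3$, this ball contains a set of volume $\gtrsim1/m$ on which $U+1\le|\phi|\lesssim U$. These sets have total volume $\gtrsim U^{-\alpha}$. At each of their points, the noise values with $|\xi-\phi(x)|\le1$ contribute $\gtrsim U^{-1-\alpha}$. This proves (7). ∎

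#### 3) Lower Estimates

For $1\le n\le m$ and $x^*\in X$, define the bump $g(x)=\chi(4n^{1/d}(x-x^*))$. Direct calculation and (5) give
$$\|g\|\le Cn^{s-1},\qquad\|g\|_2\le Cn^{-1/2},\qquad\sum|\hat g(k)|\le C.$$
Call the sample *regular for $g$* if, for all $f\in\mathcal H_{K,\mathbf z}$,
$$\langle1,g\rangle_m\lesssim1/n,\qquad\langle|f|,g\rangle_m\lesssim n^{-1/2}\|f\|_2,\qquad\langle|f|,1\rangle_m\lesssim\|f\|_2 .$$

**Lemma 6:** Fix $g$. Suppose the inputs, apart from at most one deterministic input, have pairwise joint densities $\lesssim1$. Then w.h.p. the sample is regular for $g$.

*Proof:* Let $B$ be the support of $g$. The first bound follows from Markov's inequality. W.h.p. all distances between inputs exceed $m^{-3/d}$, and
$$E\sum_{x_i\in B}\sum_{j\ne i}\min\{|x_i-x_j|^{-d},m^3\}\lesssim m^2/n+m\le 2m^2/n.$$
Let $q_i$ be the smaller of $1/4$ and half the distance from $x_i$ to its nearest neighbor. Then w.h.p. $\sum_{x_i\in B}q_i^{-d}\lesssim m^2/n$. The balls $B(x_i,q_i)$ are disjoint, so Lemma 3 and Cauchy–Schwarz give the second bound. Taking $B=X$ gives the third. ∎

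**Lemma 7:** Assume (W1), and let $U$ be a fixed positive power of $m$. Suppose $p_1:=\int\mathbf 1\{|\xi|\ge U\}w\,d\rho\ge m^{c-1}$ for some $c>0$. Given $n$, there is a random center $x^*$ such that, with probability at least $1/2-o(1)$, the sample is regular for $g$ and $|S(g)|\ge U/(4m)$.

*Proof:* Put $p_0=\int\mathbf 1\{|\xi|\le U/2\}w\,d\rho$. Then $p_0\ge\bar w-CU^{-\alpha}\gtrsim1$ and $p_1\le CU^{-\alpha}\le p_0$. Let $\nu_0,\nu_1$ be the normalized restrictions of $w\rho$ to the two sets. By (1), given $z_{2j-1}$, the law of $(z_{2j},z_{2j+1})$ dominates $p_0p_1\nu$, where $\nu=\frac12(\nu_0+\nu_1)\otimes\nu_0$.

We split the chain in the manner of [17]. For each successive pair, toss a coin with success probability $p_0p_1$. On success draw the pair from $\nu$, and otherwise from the residual kernel. After the first success, continue with the original kernel. A success occurs w.h.p.

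Condition on the first success occurring at pair $j$. Then $z_{2j}$ is independent of all other examples. Those have pairwise densities $\lesssim1$, because the residual density is at most $2\bar w^{-2}$ and $\nu_0\le\rho/p_0$.

Generate $z_{2j}$ by drawing $z^0\sim\nu_0$ and $z^1\sim\nu_1$ and choosing one with a fair coin. Let $x^*$ be the input of $z^1$. The two possible values of $S(g)$ differ by at least $U/(2m)$, so one of them has modulus at least $U/(4m)$. Lemma 6 applies conditionally on $z^0$, $z^1$ and the coin. ∎

We next use the optimality conditions of (2). Write $f=f_{\mathbf z,\lambda}$ and $V=\frac1m\sum(y_i-f(x_i))K_{x_i}$. These conditions give
$$|V(x_i)|\le\lambda/2,\qquad\langle y-f,f\rangle_m=\lambda\|f\|/2.\tag{11}$$
We have $|\langle y-f,g\rangle_m|\le\|V\|_\infty\|g\|$. Applying (4) to $V$ yields
$$|\langle y-f,g\rangle_m|\lesssim\Big(\lambda+\frac1m\langle|y-f|,1\rangle_m\Big)n^{s-1}.\tag{12}$$

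**Proposition 5:** Let $f_\rho=D\cos(2\pi k\cdot x)$, where $k\ne0$ and $D=\hat K(k)$, so that $\|f_\rho\|\le1$. Suppose Lemma 2 applies, the sample is regular for $g$, and $|S(f)|\le A_1\|f\|_2+A_2\|f\|$ on $\mathcal H_0$. If $\|f_{\mathbf z,\lambda}-f_\rho\|_2\le D/4$ for some $\lambda>0$, then
$$|S(g)|\lesssim\Big(A_2+A_1D+D^2+\frac{1+\Xi}m\Big)n^{s-1}+Dn^{-1/2}.\tag{13}$$

*Proof:* For $f=f_{\mathbf z,\lambda}$ we have $\|f\|_2\le D$ and $|\hat f(k)|\ge D/4$. The latter implies $\|f\|\ge1/4$. By (11),
$$\lambda\|f\|/2=S(f)+\langle f_\rho-f,f\rangle_m\le A_1D+A_2\|f\|+D^2/4.$$
Hence $\lambda\le2A_2+8A_1D+2D^2$. Now write $S(g)=\langle y-f,g\rangle_m+\langle f-f_\rho,g\rangle_m$, and use (12) and regularity. ∎

By choosing $k$, we can give $D$ any prescribed small value up to a constant factor.

**Corollary 1:** Let $1<\gamma<\gamma^*$ and let $\eta>0$ be small. Put
$$\sigma=m^{1/\gamma-1},\quad\epsilon=\sigma^{2-1/s}=m^{-\vartheta(\gamma)},\quad n=\sigma^{-1/s}m^{-4\eta},\quad D\asymp\sqrt\epsilon\,m^{-5\eta},$$
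and take the target of Proposition 5. Suppose Lemma 2 applies, $\Xi\lesssim1$, $S$ has size $\epsilon m^\eta$, the sample is regular for $g$, and $|S(g)|\ge\sigma m^{-2\eta}$. Then, for large $m$, the error is at least $cm^{-\vartheta(\gamma)-10\eta}$ for all $\lambda>0$.

*Proof:* Since $s\ge2$ and $\epsilon\ge1/m$, the right side of (13) is $\lesssim\sigma m^{-3\eta}$. Thus (13) fails. ∎

**Lemma 8:** Suppose a method inspects $\lesssim m$ examples w.h.p. Then for some target its error is $\gtrsim m^{-2s/(2s+1)}$ with probability at least $1/2-o(1)$.

*Proof:* W.h.p. the method agrees with a randomized estimator based on $m'\lesssim m$ i.i.d. examples. Since $p$ is even and $(\log p)''$ is bounded, the Kullback–Leibler divergence between $p$ and its shift by $v$ is at most $Cv^2$.

Take signed sums of $\asymp n$ disjoint bumps of width $\asymp n^{-1/d}$ and height $cn^{-s}$. They lie in the unit ball of $\mathcal H_0$. The Varshamov–Gilbert bound selects $e^{cn}$ of them whose mutual squared distances are of order $n^{-2s}$. Their mutual divergences are at most $Cm'n^{-2s}$. Apply Fano's inequality [18, Ch. 2] with $n$ a large multiple of $m'^{1/(2s+1)}$. ∎

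*Proof of Theorem 1:* For $\alpha>1$, the upper bound is (3). For $\alpha\le1$, the choice $\lambda=m^{2/\alpha}$ gives $f_{\mathbf z,\lambda}=0$ w.h.p., and hence bounded error.

For $\alpha\ge\gamma^*$, the lower bound is Lemma 8. For $\alpha<\gamma^*$, put $\sigma=m^{1/\alpha-1}$ and apply Lemma 7 with $U=m^{1/\alpha-\eta}$. It gives regularity and $|S(g)|\ge\sigma m^{-\eta}/4$ with probability at least $1/2-o(1)$. If $\alpha>1$, Proposition 1 and Corollary 1 finish the proof.

If $\alpha\le1$, then $\sigma\ge1$, and truncation at $m^{1/\alpha}\log m$ shows that $\Xi\lesssim\sigma$ w.h.p. Apply (5) with parameter $m^{2\eta}$ in the bound $|S(f)|\le\Xi\|f\|_\infty$. This gives $A_1\lesssim\sigma m^\eta$ and $A_2\lesssim\sigma m^{-2\eta}$. With $n=1$ and $D\asymp m^{-3\eta}$, the right side of (13) is $\lesssim\sigma m^{-2\eta}$. So (13) fails, and the error is at least $cm^{-6\eta}$ for every $\lambda>0$. ∎

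*Proof of Theorem 2:* Propositions 2 and 3 give the upper bound. Lemma 8 gives the lower bound for $\alpha\ge\gamma^*$. Let $1<\alpha<\gamma^*$, and take the parameters and target of Corollary 1 with $\gamma=\alpha$. Note that $\sigma\ge m^{-8/15}$ and $\epsilon\le\sigma^{3/2}$.

Apply Lemma 7 to the *preliminary* sample. With probability at least $1/2-o(1)$, it gives a bump with $|\frac1m\sum\xi_i'g(x_i')|\ge\sigma m^{-\eta}/4$. Inequality (12) for $f_0$ gives
$$\Big|\frac1m\sum_i(\xi_i'-\phi(x_i'))g(x_i')\Big|\lesssim\epsilon n^{s-1}\le\sigma m^{-4\eta}.$$

By Hoeffding's inequality, w.h.p. the means of all Fourier modes with $|k|\le2m^2$ over the preliminary inputs are within $\lesssim m^{-1/2}$ of their integrals. The absolute Fourier coefficients of $\phi$ and of $g$ beyond $|k|=m^2$ sum to $O(1/m)$. By Proposition 3,
$$\Big|\frac1m\sum_i(\phi g)(x_i')-\int\phi g\Big|\lesssim m^{-1/2}\epsilon^{1/4}+m^{-1}\lesssim\sigma m^{-1/6}.$$
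For small $\eta$, these estimates give $|\int\phi g|\ge\sigma m^{-\eta}/5$.

Let $\beta=\beta_{\Psi,\infty}$, so that $\beta(v)=\int(u+v)p(u+v)\Psi(e^{-u^2})\,du$. By Assumption 1, $(up(u))''$ grows at most polynomially. Hence $|\beta''|\le C$ on $[-1,1]$. Since $\|\phi\|_\infty\le1$, we have $\Psi'(a)=\rho\{w>a\}\ge P(|\xi|<1)$ for almost every $a\le e^{-4}$. Therefore
$$\beta'(0)=\int2u^2e^{-u^2}\Psi'(e^{-u^2})p(u)\,du\ge c.$$
Using $J\le1$ and $\|\phi\|_2^2\lesssim\sigma^{3/2}$, we obtain for small $\eta$
$$\Big|\int g\xi\,d\varpi\Big|\ge c\Big|\int\phi g\Big|-C\|\phi\|_2^2\ge c'\sigma m^{-\eta}.$$

Now condition on the preliminary sample and on $x^*$. By (1), $\int g^2\xi^2d\varpi\lesssim1/n$ and $E|\xi_i|\lesssim1$. Blocking and Chebyshev's inequality give w.h.p.
$$\Big|S(g)-\int g\xi\,d\varpi\Big|\lesssim(mn)^{-1/2}=\sigma(m\epsilon)^{-1/2}m^{2\eta}.$$
Since $m\epsilon\ge m^{1/(2s+1)}$, it follows that $|S(g)|\ge\sigma m^{-2\eta}$ for small $\eta$. Lemma 6 and Propositions 1 and 3 supply the other hypotheses of Corollary 1. ∎

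*Proof of Theorem 3:* By Propositions 2 and 4, a suitable $\lambda$ gives error $\lesssim m^{-\vartheta(1+\alpha+\theta)}$ w.h.p., and $\lesssim m$ examples are inspected. As $\theta\uparrow\min\{\alpha,1\}$, this exponent tends to $\vartheta(2\alpha+1)$, because $\gamma^*<3$. If $2\alpha+1>\gamma^*$, some admissible $\theta$ already gives the exponent $2s/(2s+1)$. This proves the upper bounds.

If $2\alpha+1\ge\gamma^*$, the lower bound is Lemma 8. Otherwise $\alpha<1$, and we put $\gamma=2\alpha+1$. Choose $\theta$ so close to $\alpha$ that, by Propositions 1 and 4, $S$ has size $m^{-\vartheta(\gamma)+\eta}$ w.h.p. By (7), Lemma 7 applies with $U=m^{1/\gamma-\eta}$. With probability at least $1/2-o(1)$, Corollary 1 then gives error at least $cm^{-\vartheta(2\alpha+1)-10\eta}$ for all $\lambda>0$. Since $\eta$ is arbitrarily small, the proof is complete. ∎
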